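# CR-Independence as a Normal Form for Head-Cycle-Free CR-Prolog Programs with Antichain Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CR-Prolog program has antichain property if its answer sets are pairwise incomparable. It is cr-independent if its dependency graph has no path from one cr-rule head to a different one. For finite ground programs with cardinality-minimal abductive supports, we prove that cr-independence implies antichain property. For head-cycle-free programs we prove the converse, up to a polynomial-size rewriting that adds the same new atoms to every answer set. This rewriting puts cr-rule heads on head-cycles. We show unconditionally that avoiding them can require size $2^{N^{\Omega(1)}}$, even for acyclic nondisjunctive programs of size $N$.

**Keywords:** logic programming, answer set, dependency graph, normal form, monotone circuit

## 1 Introduction

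A-Prolog describes the possible beliefs of an agent by the answer sets of a logic program (Gelfond and Lifschitz 1988). CR-Prolog adds consistency restoring rules, or cr-rules, which the agent applies as sparingly as consistency permits (Balduccini and Gelfond 2003). This extension has been used in planning (Balduccini 2004) and in negotiation (Son and Sakama 2009).

The answer sets of an A-Prolog program are pairwise incomparable under inclusion. This *antichain property* reflects the rationality principle, by which an agent holds no unforced belief (Gelfond and Kahl 2014). Cr-rules can destroy it. Phan (2018) proved that it survives in programs that are both acyclic and cr-independent. That paper asks whether acyclicity can be dropped, or relaxed to head-cycle-freedom, and calls more generally for weaker sufficient conditions.

Behind any sufficient condition lies a further question: does a programmer who obeys it lose anything? If size is ignored, nothing is lost, since an A-Prolog program can list any finite antichain (see Cholewiński and Truszczyński 1999; Costantini and Provetti 2005). What matters is whether a program with antichain property can be rewritten *compactly* to meet the condition. We allow a rewriting to change the answer sets in just one way, by adding the same set of new atoms to all of them.

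For finite ground programs with cardinality-minimal abductive supports, we prove the following.

1. Every cr-independent program has antichain property (Proposition 3.2.2). Conversely, **every head-cycle-free program with antichain property has a cr-independent rewriting of polynomial size** (Theorem 3.3.5). This converse is our main result.
2. We characterize the families of sets that polynomial-size cr-independent programs represent (Theorem 3.3.3). It follows that the converse cannot extend to all disjunctive programs unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Proposition 3.3.6).
3. Phan's condition has no such converse. Neither has its head-cycle-free relaxation, nor disjunctive A-Prolog. For some acyclic nondisjunctive programs with antichain property, rewriting into any of these classes raises the size from $N$ to $2^{N^{\Omega(1)}}$ (Theorem 3.4.5). This needs no complexity assumption.

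For acyclic function-free programs with variables, on ordered inputs, the positive and negative results both hold with no mention of size (Theorem 3.5.1).

The closest earlier work is Phan (2018), which does not consider a converse. Our rewriting uses the saturation technique of Eiter and Gottlob (1995), along with an idea akin to the pseudo-complements of Berkowitz (1982). Circuit complexity was applied to the succinctness of logic programs by Lifschitz and Razborov (2006) and by Shen and Zhao (2014), following the approach of Gogic et al. (1995). Those two papers compare programs with propositional formulas. Our lower bound rests on the monotone circuit bound of Tardos (1988).

Section 2 collects definitions and known facts. Section 3 contains the new results.

## 2 Preliminaries

We mostly follow the terminology of Phan (2018). Programs are finite and ground until Subsection 3.5. Abductive supports are minimal wrt (with respect to) cardinality throughout.

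### 2.1 Syntax

A **regular rule** $r$ is an expression
$$a_1\text{ or }\dots\text{ or }a_k\leftarrow a_{k+1},\dots,a_m,\ \text{not }a_{m+1},\dots,\text{not }a_n.$$
Its three groups of atoms are $\mathrm{head}(r)$, $\mathrm{pos}(r)$ and $\mathrm{neg}(r)$. It is a **constraint** if $k=0$, and **nondisjunctive** if $k\le1$. A **cr-rule** has $k=1$ and the arrow $\xleftarrow{+}$. Its head atom is a **cr-literal**. For a set $R$ of rules, $\mathrm{head}(R)$ is the union of their heads.

A **program** $\Pi$ consists of regular rules $\Pi^{reg}$ and cr-rules $\Pi^{cr}$. It is an **A-Prolog program** if $\Pi^{cr}=\emptyset$. Its **size** $\|\Pi\|$ is the number of rules plus the number of atom occurrences. For $R\subseteq\Pi^{cr}$, the A-Prolog program $\Pi_R$ consists of $\Pi^{reg}$ and the rules of $R$ with ordinary arrows.

We treat a classically negated literal $\neg a$ as another atom, under the constraint $\leftarrow a,\neg a$. A constraint $\leftarrow B$ can in turn be replaced by $e\leftarrow B,\text{not }e$ with a new atom $e$. So these conventions lose no generality.

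### 2.2 Semantics

A **context** is a set of atoms. A rule $r$ **fires** wrt a context $S$ if $\mathrm{pos}(r)\subseteq S$ and $\mathrm{neg}(r)\cap S=\emptyset$. The context **satisfies** $r$ if $r$ does not fire or $\mathrm{head}(r)$ meets $S$. The rule **supports** $a$ if it fires and $\mathrm{head}(r)\cap S=\{a\}$.

The **reduct** $P^S$ of an A-Prolog program $P$ consists of the rules $\mathrm{head}(r)\leftarrow\mathrm{pos}(r)$ for $r\in P$ with $\mathrm{neg}(r)\cap S=\emptyset$. We call $S$ an **answer set** of $P$ if $S$ is inclusion-minimal among the contexts satisfying $P^S$.

For a program $\Pi$, a context $S$ is **feasible** if it is an answer set of some $\Pi_R$. The least possible $|R|$ is $\mathrm{cost}(S)$. The **answer sets** of $\Pi$ are the feasible contexts of least cost, and the sets $R$ attaining this cost are their **abductive supports**. The program has **antichain property** if none of its answer sets properly contains another.

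**Example 2.2.1 (Creating and Breaking a Chain).** The following is a small variant of an example of Phan (2018):
$$b\xleftarrow{+}.\qquad c\xleftarrow{+}.\qquad b\leftarrow c.\qquad \leftarrow\text{not }b.$$
Its answer sets are $\{b\}\subsetneq\{b,c\}$. Adding $d\leftarrow\text{not }c$ turns them into the antichain $\{b,d\},\{b,c\}$. Thus a new atom whose value varies between answer sets can conceal a chain.

**Remark 2.2.2 (Basic Properties).**

1. If $S_1\subseteq S_2$, then $P^{S_2}\subseteq P^{S_1}$.
2. An answer set $S$ of $\Pi_R$ remains one if we add to $R$ cr-rules with heads in $S$. It also remains one if we delete from $R$ rules with heads outside $S$, since these do not fire. So a smallest $R$ for $S$ has $\mathrm{head}(R)\subseteq S$.
3. If $S$ is an answer set of $\Pi_R$, then no $T$ with $\mathrm{head}(R)\subseteq T\subsetneq S$ satisfies $(\Pi^{reg})^S$. Such a $T$ would satisfy all of $\Pi_R^S$.

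Items 1 and 3 correspond to Lemmas 2.3.1 and 3.2.6 of Phan (2018).

### 2.3 Circuits

We identify subsets of a finite set $V$ with truth assignments. For a family $\mathcal F\subseteq 2^V$, let $\min\mathcal F$ be the family of its inclusion-minimal members. An **∃∀-definition** of $\mathcal F$ is a boolean circuit $\delta$ such that
$$S\in\mathcal F\iff\exists u\,\forall y\ \delta(S,u,y),$$
where $u$ and $y$ are bit strings. Omitting a quantifier gives an **∃-definition** or a **∀-definition**. The size of a definition includes its inputs.

An ∃-definition can be converted in polynomial time into a CNF formula, with extra variables, whose satisfying assignments project onto the family (Tseitin 1968).

A **monotone circuit** uses only AND, OR and constants. Threshold functions have monotone circuits of quadratic size.

**Remark 2.3.1 (Tardos 1988).** There are monotone functions $f_n:\{0,1\}^n\to\{0,1\}$, computed by a single polynomial-time algorithm, that require monotone circuits of size $2^{n^{\Omega(1)}}$. (Dummy variables make the functions available for every $n$.)

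## 3 Results

### 3.1 Dependency Graphs

The **dependency graph** of $\Pi$ has an edge from $b$ to $a$ whenever some regular rule or cr-rule $r$ has $b\in\mathrm{pos}(r)$ and $a\in\mathrm{head}(r)$. We say $a$ **depends** on $b$ if there is a directed path from $b$ to $a$. The program is **acyclic** if the graph has no directed cycle.

A **head-cycle** is a closed directed walk through two distinct atoms of one rule head. A program with no head-cycle is **head-cycle-free**. This class includes all acyclic programs and all nondisjunctive programs.

**Remark 3.1.1 (Ben-Eliyahu and Dechter 1994).** A context is an answer set of an acyclic A-Prolog program iff it satisfies the program and each of its atoms is supported. Whether a given context is an answer set of a given head-cycle-free A-Prolog program is decidable in polynomial time.

**Definition 3.1.2 (CR-Independence).** A program is **cr-independent** if no cr-literal depends on a different cr-literal.

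**Note 3.1.3 (Self-Dependence).** This is the condition described in the abstract of Phan (2018). The formal definition there can also be read as forbidding a cr-literal to lie on a cycle. We call that reading *strict*. The two readings agree on acyclic programs. Both imply antichain property, but our converse holds only for Definition 3.1.2: Theorem 3.4.5 refutes it for the strict reading.

A set of atoms is **closed** if it contains every atom on which one of its members depends. For a cr-literal $c$, let $A_c$ be the least closed set containing $c$. In a cr-independent program, $c$ is the only cr-literal in $A_c$.

**Lemma 3.1.4 (Patching along a Closed Set).** Let $A$ be closed, and let $P$ be a subset of a reduct of some $\Pi_R$. If $T\subseteq S$ both satisfy $P$, then so does $T'=(T\cap A)\cup(S\setminus A)$.

*Proof.* Let $r\in P$ have $\mathrm{pos}(r)\subseteq T'$. Since $T'\subseteq S$, the head of $r$ meets $S$. If it meets $S\setminus A$, we are done. Otherwise $\emptyset\ne\mathrm{head}(r)\cap S\subseteq A$. As $A$ is closed, $\mathrm{pos}(r)\subseteq T'\cap A\subseteq T$. So the head meets $T$, and it does so inside $A$. ∎

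### 3.2 Abductive Supports

**Lemma 3.2.1 (Larger Context, Larger Cost).** Let $\Pi$ be cr-independent, with feasible contexts $S_1\subsetneq S_2$. Then $\mathrm{cost}(S_1)<\mathrm{cost}(S_2)$.

*Proof.* Let $R_i$ be a smallest set such that $S_i$ is an answer set of $\Pi_{R_i}$. Put
$$R=\{r\in R_2:\mathrm{head}(r)\subseteq S_1\}.$$

1. The context $S_1$ satisfies $(\Pi^{reg})^{S_1}$, hence also $(\Pi^{reg})^{S_2}$. By Remark 2.2.2(3), $\mathrm{head}(R_2)\not\subseteq S_1$. So $|R|<|R_2|$, and it suffices to show that $S_1$ is an answer set of $\Pi_R$.
2. Clearly $S_1$ satisfies $\Pi_R^{S_1}$. Suppose $T\subseteq S_1$ does too, and fix $c\in\mathrm{head}(R_1)$. Both $T$ and $S_2$ satisfy $\Pi_R^{S_2}$. By Lemma 3.1.4, so does $T'=(T\cap A_c)\cup(S_2\setminus A_c)$.
3. The heads of the rules in $R_2\setminus R$ are cr-literals in $S_2\setminus S_1$. They differ from $c$, so they lie in $S_2\setminus A_c$. Hence $T'$ satisfies $\Pi_{R_2}^{S_2}$. This forces $T'=S_2$, so $c\in T$.
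4. We have shown $\mathrm{head}(R_1)\subseteq T$. By Remark 2.2.2(3), $T=S_1$. ∎

All answer sets have the same cost, so Phan's question is answered at once.

**Proposition 3.2.2 (Soundness).** Every cr-independent program has antichain property.

For the converse, we must build cr-independent programs with prescribed costs. In a nondisjunctive program, an abductive support never has two rules with the same head (Phan 2018, Lemma 3.2.3). Head-cycles remove this limitation.

**Example 3.2.3 (One CR-Literal, Two CR-Rules).** Consider
$$y\text{ or }z\leftarrow.\qquad y\leftarrow c.\qquad z\leftarrow c.\qquad\leftarrow\text{not }c.\qquad c\xleftarrow{+}y.\qquad c\xleftarrow{+}z.$$
The only feasible context is $\{c,y,z\}$, and it needs both cr-rules. For instance, with only the first one applied, $\{z\}$ satisfies the reduct.

We will use this effect to store a witness in the abductive support, where it leaves no trace on the answer set.

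**Definition 3.2.4 (Module and Price).** Let $V$ be a set of atoms, $Y$ a disjoint set of variables, $\chi$ a CNF formula over $V\cup Y$, and $J\subseteq Y$. The **module** of $(\chi,J)$ has new atoms $c$ and $y^0,y^1$ for $y\in Y$. Its rules are:
$$
\begin{array}{ll}
y^0\text{ or }y^1\leftarrow.\qquad y^0\leftarrow c.\qquad y^1\leftarrow c. & \text{for } y\in Y\\
c\leftarrow\tilde\ell_1,\dots,\tilde\ell_m. & \text{for each clause }\ell_1\vee\dots\vee\ell_m\text{ of }\chi\\
c\xleftarrow{+}y^0. & \text{for } y\in J\\
\leftarrow\text{not }c.
\end{array}
$$
Here $\tilde\ell$ expresses the falsity of $\ell$. For $y\in Y$ and $a\in V$, the literals $y,\ \neg y,\ a,\ \neg a$ become $y^0,\ y^1,\ \text{not }a,\ a$, respectively.

A set $M\subseteq J$ **blocks** at $S\subseteq V$ if no satisfying assignment of $\chi$ agrees with $S$ on $V$ and makes all of $M$ true. The **price** of the module at $S$ is the least size of a blocking set, or $\infty$ if there is none.

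**Lemma 3.2.5 (Costs of Combined Modules).** Let $\Pi$ consist of the rules $a\xleftarrow{+}$ for $a\in V$, together with some modules whose new atoms are disjoint. Let $W$ be the set of all new atoms. Then the feasible contexts are the sets $S\cup W$, where $S\subseteq V$ and every price at $S$ is finite. The cost of $S\cup W$ is $|S|$ plus the sum of the prices at $S$.

*Proof.*

1. The constraints force every atom $c$, hence all of $W$. If $S\cup W$ is an answer set of $\Pi_R$, then $R$ contains $a\xleftarrow{+}$ exactly for $a\in S$, because no other rule has $a$ in its head.
2. Fix any $R$ of this kind. The context $S\cup W$ satisfies $\Pi_R^{S\cup W}$, and every subset satisfying this reduct contains $S$. Modules share only atoms of $V$. So minimality fails iff, for some module, a proper subset $T$ of its new atoms makes $S\cup T$ satisfy that module's part of the reduct.
3. Fix a module, and let $M\subseteq J$ index its cr-rules in $R$. Suppose such a $T$ exists. It omits $c$, since $c$ implies all other new atoms of the module. For each $y$, choose a value $v$ with $y^v\in T$. Since $c\notin T$, these values together with $S$ satisfy every clause and make $M$ true.
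4. Conversely, a satisfying assignment that agrees with $S$ and makes $M$ true gives such a $T$, namely $\{y^v: y\text{ has value }v\}$.

Hence $S\cup W$ is an answer set of $\Pi_R$ iff $R$ selects a blocking set in every module. ∎

**Lemma 3.2.6 (Pricing an ∃∀ Test).** From an ∃∀-definition of $\mathcal G\subseteq2^V$, one can compute in polynomial time a module and an integer $p$ such that the price is $p$ on $\mathcal G$ and $p+1$ elsewhere. If $\mathcal G$ is closed under subsets, this can be done with atoms of $V$ occurring only under *not*.

*Proof.* Let the definition be $\exists u\forall y\,\delta(S,u,y)$, where $u$ has $p\ge1$ bits. Let $J$ consist of $p$ pairs $\{j_{i,0},j_{i,1}\}$, and put $M_u=\{j_{i,u_i}:1\le i\le p\}$. Call $M\subseteq J$ **bad** for $S$ if

- $M$ misses some pair entirely, or
- $M=M_u$ for some $u$, and $\delta(S,u,y)$ is false for some $y$.

We proceed in three steps.

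1. Badness has an ∃-definition. Take a CNF formula $\chi$ such that $(S,M)$ extends to a satisfying assignment iff $M$ is bad for $S$. Subsets of bad sets are bad. So $M$ blocks at $S$ iff it is not bad for $S$.
2. Every set of size less than $p$ is bad. Some set of size $p$ is not bad iff $S\in\mathcal G$. A set of size $p+1$ meeting every pair is never bad. This gives the stated prices.
3. Suppose $\mathcal G$ is closed under subsets. Before forming $\chi$, replace the definition by
$$\exists K\,\exists u\,\forall y\ [S\subseteq K\wedge\delta(K,u,y)].$$
Now a set that is bad for $S'$ is bad for every superset of $S'$. In $\chi$, rename each $a\in V$ to a new variable $a'$, and add the clause $\neg a'\vee a$. Then $(S,M)$ extends to a satisfying assignment iff $M$ is bad for some $S'\subseteq S$, that is, iff $M$ is bad for $S$. So steps 1 and 2 still apply. Variables of $V$ now occur only positively in the formula, hence only under *not* in the module. ∎

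### 3.3 Antichain Normal Form: CR-Independence

**Definition 3.3.1 (Representation and Rewriting).** A program **represents** $\mathcal F\subseteq2^V$ if, for some fixed $W$ disjoint from $V$, its answer sets are exactly the sets $S\cup W$ with $S\in\mathcal F$. A **rewriting** of $\Pi$ is a program that represents the family of answer sets of $\Pi$.

Since $S\mapsto S\cup W$ preserves and reflects inclusion, a rewriting can neither create nor conceal a chain.

The next lemma is the central construction. By Lemma 3.2.1, costs must increase with the context, yet all members of the antichain need the same cost. We charge one unit for each atom that is present. We also charge one unit for each atom that cannot be added while staying inside some member of the antichain. Both charges are monotone, and on the antichain they sum to $|V|$.

**Lemma 3.3.2 (Equalizing the Costs on an Antichain).** Suppose we are given an ∃∀-definition of $\mathcal F\subseteq2^V$ and a ∀-definition of $\Phi\subseteq2^V$. Assume $\mathcal F\subseteq\min\Phi$, and that $\mathcal F$ is empty only if $\Phi$ is. Then a cr-independent program representing $\mathcal F$ can be computed in polynomial time.

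*Proof.* For $a\in V$, let
$$\mathcal G_a=\{S\subseteq V: S\cup\{a\}\subseteq K\text{ for some }K\in\mathcal F\}.$$
This family is closed under subsets and has an ∃∀-definition of polynomial size. The program has three parts:

- the rules $a\xleftarrow{+}$ for $a\in V$;
- a *filter* module with $J=\emptyset$, whose formula is satisfiable at $S$ iff $S\notin\Phi$;
- for each $a\in V$, the module of Lemma 3.2.6 for $\mathcal G_a$, with prices $p_a$ and $p_a+1$, mentioning $V$ only under *not*.

We verify its properties.

1. No edge enters an atom of $V$. No edge enters the new atoms of the module for $\mathcal G_a$ from outside, and that module has one cr-literal. The filter has no cr-rule. So the program is cr-independent.
2. The filter has price $0$ on $\Phi$ and $\infty$ elsewhere. By Lemma 3.2.5, the feasible contexts are the sets $S\cup W$ with $S\in\Phi$. Their costs are
$$\sum_{a\in V}p_a+e(S),\qquad\text{where } e(S)=|S|+|\{a\in V:S\notin\mathcal G_a\}|.$$
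If $\Phi=\emptyset$, we are done. So assume $\mathcal F\ne\emptyset$.
3. Let $S\in\mathcal F$. Since $\mathcal F$ is an antichain, $S\in\mathcal G_a$ iff $a\in S$. Hence $e(S)=|V|$.
4. Let $S\in\Phi\setminus\mathcal F$. Members of $\mathcal F$ are minimal in $\Phi$, so none of them contains $S$. In particular $S\ne\emptyset$, and $e(S)=|S|+|V|>|V|$.

So the least cost is attained exactly on $\mathcal F$. ∎

The hypotheses of this lemma are also necessary.

**Theorem 3.3.3 (Expressive Power of CR-Independence).** Let $\mathcal F_n\subseteq2^{V_n}$ be nonempty families, with $|V_n|$ polynomially bounded. The following are equivalent.

1. The $\mathcal F_n$ are represented by cr-independent programs of polynomial size.
2. The $\mathcal F_n$ have polynomial-size ∃∀-definitions, and $\mathcal F_n\subseteq\min\Phi_n$ for some families $\Phi_n\subseteq 2^{V_n}$ with polynomial-size ∀-definitions.

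*Proof.* Lemma 3.3.2 shows that 2 implies 1.

Conversely, let a cr-independent program $\Pi$ represent $\mathcal F_n$ with added atoms $W$, and let $k$ be the size of its abductive supports. The statement "$S\cup W$ is an answer set of $\Pi_R$" has a polynomial-size ∀-definition in $(S,R)$. Quantifying over $R$ with $|R|=k$ gives an ∃∀-definition of $\mathcal F_n$.

Put $\Phi_n=\{S\subseteq V_n: S\cup W\text{ is feasible}\}$. By Remark 2.2.2(2), feasibility can be tested with the single set $R$ of all cr-rules whose heads lie in $S\cup W$. So $\Phi_n$ has a polynomial-size ∀-definition. Lemma 3.2.1 gives $\mathcal F_n\subseteq\min\Phi_n$. ∎

For acyclic programs, the construction also enforces the rationality principle when the given program violates it.

**Proposition 3.3.4 (Translation of Acyclic Programs).** From any acyclic program $\Pi$, one can compute in polynomial time a cr-independent program that represents the inclusion-minimal answer sets of $\Pi$.

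*Proof.* Consider the atoms of a context $S$ that no regular rule supports. By Remark 3.1.1, $S$ is feasible iff it satisfies $\Pi^{reg}$ and each of these atoms is the head of a cr-rule that fires. In that case, $\mathrm{cost}(S)$ is the number of these atoms. So feasibility and cost are computable in polynomial time.

Now $S$ is a minimal answer set iff it is feasible, no feasible context is cheaper, and no feasible proper subset has the same cost. This is a ∀-definition. Apply Lemma 3.3.2, using this family as both $\mathcal F$ and $\Phi$. ∎

We now obtain the main result.

**Theorem 3.3.5 (Completeness for Head-Cycle-Free Programs).** There is a polynomial $q$ such that the following are equivalent for every head-cycle-free program $\Pi$.

1. $\Pi$ has antichain property.
2. $\Pi$ has a cr-independent rewriting of size at most $q(\|\Pi\|)$.

If $\Pi$ has antichain property and some answer set, the rewriting is computable in polynomial time from $\Pi$ and the size $k$ of its abductive supports.

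*Proof.* Proposition 3.2.2 shows that 2 implies 1.

Assume 1. Let $V$ be the set of atoms of $\Pi$, and $\mathcal F$ its family of answer sets. If $\mathcal F=\emptyset$, use the program $e\leftarrow\text{not }e$. Otherwise, $S\in\mathcal F$ iff $S$ is an answer set of $\Pi_R$ for some $R$ of size $k$. Each $\Pi_R$ is head-cycle-free, so Remark 3.1.1 turns this into an ∃-definition of polynomial size. Therefore
$$\Phi=\{S\subseteq V:\text{no member of }\mathcal F\text{ properly contains }S\}$$
has a ∀-definition of polynomial size. Antichain property gives $\mathcal F\subseteq\Phi$. No proper subset of a member of $\mathcal F$ belongs to $\Phi$, so $\mathcal F\subseteq\min\Phi$. Both definitions are computable in polynomial time from $\Pi$ and $k$. Apply Lemma 3.3.2. ∎

The restriction on $\Pi$ is unlikely to be removable.

**Proposition 3.3.6 (Head-Cycles in the Given Program).** If every program with antichain property has a cr-independent rewriting of polynomial size, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

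*Proof.* Let $V$ consist of an atom $z$ and atoms $a_{i,0},a_{i,1}$ for $1\le i\le n$. For $x\in\{0,1\}^n$, put $S_x=\{a_{i,x_i}:1\le i\le n\}$. The family
$$\mathcal F_n=\{S_x:x\in\mathrm{SAT}\}\cup\{S_x\cup\{z\}:x\notin\mathrm{SAT}\}$$
is a nonempty antichain with a polynomial-size ∃∀-definition.

Use Lemma 3.2.6 to build a module for $\mathcal F_n$ and, for each $a\in V$, a module for $\{S:a\in S\}$. Combine them as in Lemma 3.2.5. Up to a constant, the cost at $S$ is $|S|+|V\setminus S|$, plus $1$ if $S\notin\mathcal F_n$. So this polynomial-size program represents $\mathcal F_n$ and has antichain property.

Any rewriting of it also represents $\mathcal F_n$. Under the hypothesis, Theorem 3.3.3 gives families $\Phi_n$ with polynomial-size ∀-definitions and $\mathcal F_n\subseteq\min\Phi_n$. Then $x\in\mathrm{SAT}$ iff $S_x\in\Phi_n$. ∎

### 3.4 Exponential Cost of Stronger Conditions

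Our rewriting puts cr-literals on head-cycles. We now show that this is unavoidable, even under a more generous notion of rewriting.

**Definition 3.4.1 (Representation with Definitions).** A program represents $\mathcal F\subseteq2^V$ **with definitions** if $\mathcal F=\{S\cap V:S\text{ is an answer set}\}$ and its atoms outside $V$ can be split into two kinds:

- **constant** atoms, each belonging to all answer sets or to none;
- **defined** atoms, which are not cr-literals, occur in no head with two or more atoms, and occur under *not* only in constraints.

A **rewriting with definitions** is understood accordingly.

Defined atoms may be recursive and may vary between answer sets. For example, they allow a constraint to evaluate any boolean circuit on $V$.

We construct the hard family. Fix $n$, let $f=f_n$ be as in Remark 2.3.1, and take a polynomial-size circuit for $f$ with fan-in at most two. Its nodes are inputs and gates. We arrange that the output $o$ is a gate and that each input feeds a NOT gate. Write $g(x)$ for the value of node $g$ on $x\in\{0,1\}^n$. Define the **level** $\lambda_g(x)$ as follows:

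| | input, $g(x)=0$ | input, $g(x)=1$ | gate, $g(x)=0$ | gate, $g(x)=1$ |
|---|---|---|---|---|
| $f(x)=1$ | 1 | 3 | 1 | 2 |
| $f(x)=0$ | 2 | 4 | 3 | 4 |

Give each node $g$ its own **block** $V_g$ of $4n$ atoms, and let $V$ be the union of the blocks. A set $S\subseteq V$ **encodes** $x$ if $|S\cap V_g|=n\lambda_g(x)$ for all $g$. Let $\mathcal H_n$ be the family of all sets that encode some $x$.

**Lemma 3.4.2 (A Small Program for the Hard Antichain).** The family $\mathcal H_n$ is an antichain. It is represented by an acyclic nondisjunctive program $\Gamma_n$ computable in time polynomial in $n$.

*Proof.*

1. Let $S\subseteq S'$ encode $x$ and $x'$. The input levels give $x\le x'$, so $f(x)\le f(x')$. The gate levels exclude $f(x)=0$ with $f(x')=1$. Thus $f(x)=f(x')$, and the levels of the NOT gates give $x\ge x'$. Hence $x=x'$, so $|S|=|S'|$ and $S=S'$.

2. Regard atoms as 0/1 variables, and put $\sigma_h=\sum_{a\in V_h}a$. For a gate $g$, let $\nu(g)$ consist of $g$, its arguments, and $o$. Let $B_g$ be the set of assignments $\beta:\nu(g)\to\{0,1\}$ that evaluate $g$ correctly from its arguments. Then $|B_g|\le8$. Define $\lambda_h(\beta)$ by the table, with $\beta(h)$ for the value of $h$ and $\beta(o)$ for the value of $f$. Put
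$$Q=\sum_{\text{gates }g}\ \prod_{\beta\in B_g}\ \sum_{h\in\nu(g)}\bigl(\sigma_h-n\lambda_h(\beta)\bigr)^2.$$

3. Clearly $Q\ge0$. Also, $Q(S)=0$ iff for each gate $g$ some $\beta\in B_g$ matches the block sizes of $S$. The level of a node determines its value. So these assignments agree with each other and form a correct evaluation of the whole circuit. Therefore the zeros of $Q$ are exactly the members of $\mathcal H_n$.

4. The polynomial $Q$ has degree at most $16$. Its coefficients are integers whose absolute values have a polynomially bounded sum. Using $a^2=a$, write it as a constant plus polynomially many monomials with coefficients $\pm1$. Eliminate negative monomials by the identity
$$-a_1\cdots a_d=-1+\sum_{i=1}^d a_1\cdots a_{i-1}(1-a_i).$$
Thus, up to an additive constant, $Q(S)+|V\setminus S|$ is the number of true entries in a polynomially long list of conjunctions of literals.

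5. Let $\Gamma_n$ contain $a\xleftarrow{+}$ for each $a\in V$. For each entry $t$ of the list, add a new atom $w_t$ and the rules
$$w_t\xleftarrow{+}.\qquad\leftarrow\text{not }w_t.\qquad w_t\leftarrow\tilde\ell.\quad(\ell\text{ a literal of }t)$$
This program is acyclic and nondisjunctive. A feasible context consists of all atoms $w_t$ and an arbitrary $S\subseteq V$. The cr-rule for $w_t$ is needed exactly when $t$ is true at $S$. So the cost is $Q(S)$ plus a constant. ∎

**Setting for the next two lemmas.** Let $\Pi$ be a cr-independent program of size $s$ in which no cr-literal lies on a head-cycle. Assume it represents $\mathcal H_n$ with definitions.

Let $W$ be the set of constant atoms that belong to all answer sets. Let $P$ be the set of regular rules with nonempty heads, and write $P[X]=P^{X\cup W}$ for $X\subseteq V$. No defined atom is negated in $P$, so $P^S=P[S\cap V]$ for every answer set $S$. Call an atom **plain** if it is not a cr-literal and depends on none.

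Suppose $S$ is an answer set with abductive support $R$, and $T\subseteq S$ satisfies $P^S$. Then:

- **(A)** if $\mathrm{head}(R)\subseteq T$, then $T=S$;
- **(B)** $T$ contains every plain atom of $S$.

Property (A) is Remark 2.2.2(3), since subsets of $S$ satisfy the reducts of the constraints. For (B), patch $T$ into $S$ along the closed set of plain atoms by Lemma 3.1.4, and apply (A) to the result.

**Lemma 3.4.3 (Monotone Computation of Supports).** Suppose no atom of $V$ is plain. Then there is a map $X\mapsto\mathrm{need}(X)\subseteq X\cup W$ on subsets of $V$, computed by a monotone circuit of size $O(s^3)$, with the following property. For every answer set $S$ with abductive support $R$,
$$\mathrm{need}(S\cap V)=\mathrm{head}(R)\qquad\text{and}\qquad|\mathrm{head}(R)|=|R|.$$

*Proof.* Let $L(X)$ be the least set that contains the plain atoms of $W$ and obeys this closure rule. If $r\in P$ and $h\in\mathrm{head}(r)$ satisfy
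$$\mathrm{pos}(r)\subseteq L(X),\qquad\bigl(\mathrm{neg}(r)\cup(\mathrm{head}(r)\setminus\{h\})\bigr)\cap(X\cup W)=\emptyset,$$
then $h\in L(X)$. Let $\mathrm{need}(X)$ consist of the cr-literals in $(X\cup W)\setminus L(X)$.

The closure takes at most $s$ rounds. So $L(X)$ is computed from the complement of $X$ by a monotone circuit of size $O(s^3)$. De Morgan's laws give the required circuit for $\mathrm{need}$.

Fix $S$ and $R$, and put $X=S\cap V$ and $L=L(X)$. No defined atom occurs in $\mathrm{neg}(r)\cup(\mathrm{head}(r)\setminus\{h\})$, so we may read $S$ for $X\cup W$ in the closure rule.

1. Every $T\subseteq S$ satisfying $P^S$ contains $L$. Indeed, $T$ contains the initial atoms by (B), and it obeys the closure rule.

2. Fix $c\in\mathrm{need}(X)$, and put $T_c=S\setminus(A_c\setminus L)$. By cr-independence, every atom of $A_c$ is plain or lies in the strongly connected component of $c$. A plain atom of $S\setminus L$ is in neither $V$ nor $W$, so it is defined. Defined atoms share no head with other atoms, and $c$ lies on no head-cycle. Hence no head contains two atoms of $S\setminus T_c$.

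3. The set $T_c$ satisfies $P^S$. Suppose it violates the reduct of $r\in P$. Then $\mathrm{head}(r)\cap S$ is a nonempty subset of $S\setminus T_c$. By step 2, it is a single atom $h\in A_c\setminus L$. Also $\mathrm{pos}(r)\subseteq T_c\cap A_c\subseteq L$. So the closure rule gives $h\in L$, a contradiction.

4. Since $c\in S\setminus T_c$, minimality of $S$ implies that $T_c$ violates the reduct of some $r_c\in R$. The head of $r_c$ lies in $S\setminus T_c\subseteq A_c$, so it is $c$. Moreover $\mathrm{neg}(r_c)\cap S=\emptyset$ and $\mathrm{pos}(r_c)\subseteq T_c\cap A_c\subseteq L$.

5. Put $R'=\{r_c:c\in\mathrm{need}(X)\}\subseteq R$. Suppose $T\subseteq S$ satisfies $\Pi_{R'}^S$. It contains $L$ by step 1, and therefore $\mathrm{need}(X)$ by step 4. So it contains every cr-literal of $S$, and (A) gives $T=S$. Thus $S$ is an answer set of $\Pi_{R'}$. Minimality of $R$ gives $R=R'$, which proves both equalities. ∎

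**Lemma 3.4.4 (Extracting a Monotone Circuit).** If $s<(4/3)^n$, then $f$ has a monotone circuit of size $O(s^3)$.

*Proof.* Fix an atom $v\in V$, choosing a plain one if possible.

1. *Meeting the large heads.* Form $Z$ by choosing $n$ atoms uniformly from each block, independently across blocks. A given set of $m$ atoms of $V$ is missed with probability at most $(3/4)^m$, and $v\in Z$ with probability $1/4$. Since $s(3/4)^{n+1}+1/4<1$, we can fix $Z$ so that it omits $v$ and meets every head containing more than $n$ atoms of $V$.

2. *Envelopes.* Fix $U\subseteq V$ containing $Z\cup\{v\}$, with $2n$ atoms in each input block and $3n$ atoms in each gate block. Let $E(x)$ be the union of $U$ and the blocks of those inputs that are $1$ in $x$. The table of levels gives two facts.
   - **(a)** If $f(x)=0$, some member of $\mathcal H_n$ contains $E(x)$.
   - **(b)** If $f(x)=1$, then $|E(x)\cap V_g|\ge n\lambda_g(x)+n$ for all $g$. So for every $B\subseteq V$ with $|B|\le n$, some $K\in\mathcal H_n$ lies inside $E(x)\setminus B$. If $B\cap Z=\emptyset$, we can also require $Z\subseteq K$.

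3. *A monotone test.* Let $T(x)$ be the closure of $Z\cup W$ under those rules of $P[E(x)]$ whose head is a defined atom. Let $\mu(x)$ be the statement that $T(x)$ satisfies $P[E(x)]$.

   The statement fails iff some rule of $P[E(x)]$ has its body inside $T(x)$ and a head containing neither a defined atom nor an atom of $Z\cup W$. The condition on the head does not involve $x$. Survival of a rule in the reduct is a conjunction of constants and negated bits of $x$. The closure takes at most $s$ rounds. So $\neg\mu$ has a monotone circuit of size $O(s^2)$ in the negated bits. By De Morgan's laws, $\mu$ has one in $x$.

4. *If $f(x)=1$, then $\mu(x)$ holds.* Suppose $T(x)$ violates $r\in P[E(x)]$. The set $B=\mathrm{head}(r)\cap V$ misses $Z$, so $|B|\le n$. By (b), there is an answer set $S$ with $Z\subseteq S\cap V\subseteq E(x)\setminus B$.

   This answer set satisfies $P[S\cap V]\supseteq P[E(x)]$ and contains $Z\cup W$. Hence $S\supseteq T(x)\supseteq\mathrm{pos}(r)$. But the head of $r$ consists of atoms of $B$ and constant atoms outside $W$. So $S$ violates $r$, a contradiction.

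5. *Suppose $f(x)=0$ and $\mu(x)$ holds.* Let $S\supseteq E(x)$ be any answer set, which exists by (a). Put $T=T(x)\cap S$. Then $W\subseteq T$ and $v\in S\setminus T$.

   Moreover, $T$ satisfies $P^S$. Indeed, $P^S\subseteq P[E(x)]$, so a rule of $P^S$ with body inside $T$ has a head meeting both $T(x)$ and $S$. If that head is a defined atom, the atom lies in $T$. Otherwise the head meets $Z\cup W\subseteq T$.

6. *Case 1 of 2: $v$ is plain.* The situation of step 5 contradicts (B). Together with step 4, this shows that $\mu$ computes $f$.

7. *Case 2 of 2: no atom of $V$ is plain.* Let $k$ be the size of the abductive supports. Put $H(x)=\mathrm{need}(E(x))$, and consider the test
$$|H(x)|>k\quad\vee\quad\bigl(|H(x)\cap W|\ge k\ \wedge\ \mu(x)\bigr).$$
By Lemma 3.4.3, it has a monotone circuit of size $O(s^3)$. We show that it computes $f$.
   - Let $f(x)=1$ and $|H(x)|\le k$. For each $K\in\mathcal H_n$ inside $E(x)$, the set $\mathrm{need}(K)$ has size $k$ and is contained in $H(x)$. So $H(x)=\mathrm{need}(K)\subseteq K\cup W$. By (b), each atom of $V$ is avoided by some such $K$. Hence $H(x)$ consists of $k$ atoms of $W$. By step 4, the test succeeds.
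   - Let $f(x)=0$. Take an answer set $S\supseteq E(x)$ with abductive support $R$. Then $H(x)\subseteq\mathrm{head}(R)$, a set of size $k$. So the first disjunct fails. If the second held, then $\mathrm{head}(R)\subseteq W$, and the set $T$ of step 5 would contradict (A). ∎

**Theorem 3.4.5 (Exponential Incompleteness).** There are $\varepsilon>0$ and arbitrarily large acyclic nondisjunctive programs $\Gamma$ with antichain property for which the following holds. Let $\Pi$ be a cr-independent rewriting of $\Gamma$, possibly with definitions, in which no cr-literal lies on a head-cycle. Then
$$\|\Pi\|\ge2^{\|\Gamma\|^\varepsilon}.$$
In particular, this bound applies to rewritings that are acyclic and cr-independent, head-cycle-free and cr-independent, strictly cr-independent, or written in disjunctive A-Prolog.

*Proof.* Take $\Gamma=\Gamma_n$ for large $n$. The atoms $w_t$ belong to all its answer sets, so $\Pi$ represents $\mathcal H_n$ with definitions. Lemma 3.4.4 and Remark 2.3.1 give $\|\Pi\|\ge2^{n^{\Omega(1)}}$. By Lemma 3.4.2, $\|\Gamma_n\|\le n^{O(1)}$. ∎

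### 3.5 Programs with Variables

Now consider programs with variables but no function or constant symbols. Certain **input predicates** never occur in heads. An **ordered input** $I$ interprets them on a finite domain with at least two elements. The input predicates include equality, together with the successor, first-element and last-element relations of a linear order.

To obtain the ground program $\Pi(I)$, instantiate the variables over the domain, delete instances with a false input literal, and drop the true input literals. A property, or the relation of being a rewriting, holds for programs with variables if it holds on every ordered input.

We use two standard facts about ordered inputs.

- Every NP property is defined by a sentence $\exists\bar Y\,\forall\bar z\,\psi$, where $\bar Y$ are relation variables and $\psi$ is a quantifier-free CNF formula (Fagin 1974; Leivant 1989; see Eiter et al. 1996).
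- Every polynomial-time relation is defined by nondisjunctive rules that negate only input predicates and simulate a Turing machine step by step (see Dantsin et al. 2001). Each configuration depends only on the preceding one, so the instantiation is acyclic.

**Theorem 3.5.1 (Preservation Theorem on Ordered Inputs).**

1. An acyclic program with variables has antichain property iff it has a cr-independent rewriting.
2. Some acyclic nondisjunctive program with variables has antichain property, but has no cr-independent rewriting, even with definitions, that keeps cr-literals off head-cycles.

*Proof of 1.* The "if" direction is Proposition 3.2.2. For the other direction, we write the construction of Proposition 3.3.4 with variables.

Let $V$ be the set of ground atoms of the non-input predicates, and let $\mathcal F$ be the family of minimal answer sets of $\Pi(I)$. As shown in that proposition, $S\notin\mathcal F$ is an NP property of $(I,S)$. Express it by universally quantified clauses. Translate these as in Definition 3.2.4, keeping the variables and treating input predicates as we treat $V$. On each input, the resulting rules instantiate to a filter module for $\Phi=\mathcal F$.

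Next, fix a non-input predicate $q$, and let $a=q(\bar x)$. Define $\mathcal G_a$ by
$$\exists K\ [S\cup\{a\}\subseteq K\wedge K\in\mathcal F].$$
This ∃∀-definition already has the monotonicity used in step 3 of Lemma 3.2.6. Its existential string is $K\subseteq V$, so $J$ consists of the atoms of two copies of the non-input predicates.

Badness of $M$ for $S'$ is an NP property of $(I,\bar x,S',M)$. Express it by universally quantified clauses, treating the parameters $\bar x$ as singleton relations and then eliminating these relations by equality. Add the clauses expressing $S'\subseteq S$. Translate as before, giving every new predicate the extra arguments $\bar x$, unchanged throughout each rule. The instances form one module for each atom $q(\bar x)$, and their new atoms are disjoint.

Do this for every non-input predicate $q$, and add the rules $q(\bar x)\xleftarrow{+}$. On each input we obtain a program of the form analyzed in Lemma 3.3.2. It is cr-independent and represents $\mathcal F$. Under antichain property, $\mathcal F$ contains all answer sets of $\Pi(I)$. ∎

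*Proof of 2.* On a domain of size $n$, code the atoms of $V$ and the list entries of Lemma 3.4.2 by tuples of a fixed length. Let $\mathit{atom}$ and $\mathit{term}$ recognize these codes. Let $\mathit{pos}$ and $\mathit{neg}$ record the positive and negative literals of each entry. These relations are computable in polynomial time. Define them by an acyclic machine simulation, whose atoms are constant across answer sets. Add the rules
$$
\begin{gathered}
\mathit{in}(\bar a)\xleftarrow{+}\mathit{atom}(\bar a).\qquad w(\bar t)\xleftarrow{+}\mathit{term}(\bar t).\qquad\leftarrow\mathit{term}(\bar t),\text{not }w(\bar t).\\
w(\bar t)\leftarrow\mathit{pos}(\bar t,\bar a),\text{not }\mathit{in}(\bar a).\qquad w(\bar t)\leftarrow\mathit{neg}(\bar t,\bar a),\mathit{in}(\bar a).
\end{gathered}
$$
As in Lemma 3.4.2, the instantiation represents $\mathcal H_n$. Any fixed program has instantiations of size polynomial in $n$. So a rewriting of the stated kind would contradict Lemma 3.4.4 and Remark 2.3.1. ∎

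## 4 Conclusion

Under cardinality-minimal abductive supports, cr-independence guarantees antichain property. For ground head-cycle-free programs, it also accounts for every instance of that property, up to a polynomial rewriting that adds only constant atoms. Requiring acyclicity or head-cycle-freedom of the rewritten program can make it exponentially larger. These are statements about expressive power: the rewriting introduces disjunction, and we do not claim that it speeds up solving.

Two directions remain open. The rewriting balances costs by counting cr-rules, so it does not settle the corresponding question for inclusion-minimal supports or for preferences among cr-rules. Also, Proposition 3.3.6 indicates that a polynomial normal form for all disjunctive programs with antichain property would need a different syntactic condition.
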